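# On How Far the Quasi-Stationary Headstart of the Shiryaev–Roberts Diffusion Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study quickest detection of a known drift, normalized to $\sqrt2$, in Brownian motion. Started from its quasi-stationary distribution, the Shiryaev–Roberts diffusion yields Pollak's procedure, whose conditional expected delay is the same for all change-points. We show that at every threshold, replacing this or any other nondegenerate random headstart by its mean preserves the mean time to false alarm and strictly lowers the delay at every change-point. We also find the least deterministic headstart that is no slower than a given bounded random one at all thresholds and change-points.

We then bound what any procedure can gain over Pollak's. Let $T$ be the latter's mean time to false alarm. If a procedure attains at least $T$ and is faster by $G(\nu)\ge0$ at each change-point $\nu$, then for fixed $K$,
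$$\int_0^{KT}e^{-\nu/T}\big(e^{G(\nu)}-1\big)\,d\nu\le(1+o(1))\log T,\qquad T\to\infty .$$
This inequality characterizes the attainable continuous, compactly supported gain profiles on every diverging time scale of order $T^{o(1)}$. The largest possible gain is $\log\log T-1-\gamma+o(1)$ for an immediate change, where $\gamma$ is Euler's constant, and $(\log T+O(1))/T$ in the worst case.

**Keywords:** Inadmissibility; Quasi-stationary distribution; Quickest change-point detection; Shiryaev–Roberts procedure; Whittaker functions.

## 1. Introduction

Quickest change-point detection seeks stopping rules that react promptly to a change in an observed process and seldom react without one. We work with the basic continuous-time model
$$dX_t=\mu\mathbf 1_{\{t>\nu\}}\,dt+dB_t,\qquad X_0=0,$$
in which $B$ is standard Brownian motion, $\mu\ne0$ is known, and the change-point $\nu\in[0,\infty]$ is unknown. Write $\mathbb P_\nu$ and $\mathbb E_\nu$ for the corresponding law and expectation. We take $\mu=\sqrt2$ throughout. The general case follows by measuring times, thresholds and headstarts in units of $2/\mu^2$.

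A *procedure* is a stopping time $\tau$ of the observations, possibly using independent randomization. It is judged by its average run length (ARL) to false alarm, $\mathbb E_\infty\tau$, and by its delays
$$C(\tau,\nu)\triangleq\mathbb E_\nu[\tau-\nu\mid\tau>\nu].$$
With $\Lambda_t\triangleq e^{\sqrt2X_t-t}$, the Generalized Shiryaev–Roberts (GSR) procedure with threshold $A>0$ and headstart $r\in[0,A)$ is
$$\mathcal S_A^r\triangleq\inf\{t\ge0:R^r_t=A\},\qquad R_t^r\triangleq r\Lambda_t+\int_0^t\frac{\Lambda_t}{\Lambda_s}\,ds .$$
Thus $dR^r_t=dt+\sqrt2R^r_t\,dX_t$. When the headstart is drawn independently from a law $\rho$ on $[0,A)$, we write $\mathcal S_A^\rho$.

Pollak (1985) proposed to take for $\rho$ the quasi-stationary distribution
$$Q_A(x)\triangleq\lim_{t\to\infty}\mathbb P_\infty(R_t^r\le x\mid\mathcal S_A^r>t).$$
The resulting Shiryaev–Roberts–Pollak (SRP) procedure has a delay $D$ that does not depend on $\nu$. We denote its ARL by $T$. Pollak proved, in discrete time, that $D$ is within $o(1)$ of the least possible worst-case delay. For Brownian motion, Burnaev et al. (2009) obtained $O(1)$. Polunchenko (2017a) then computed $Q_A$ and its moments in order to sharpen this, and Polunchenko (2017b) reached $O(T^{-1/2})$. Further bounds on $Q_A$ are due to Li and Polunchenko (2020) and Banerjee and Polunchenko (2023).

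There is also evidence against the quasi-stationary headstart, in discrete time. Moustakides et al. (2011) observed numerically that a deterministic headstart can be faster at all change-points. Polunchenko and Tartakovsky (2010) proved that the SRP procedure is not minimax in an exponential model with small ARL. Tartakovsky et al. (2012) compared the limits of the delays as $\nu\to\infty$, but relied on numerics for the rest of the delay curve (see their Remark 3.3). Tajer (2026) characterized the minimax value variationally and approached it by Shiryaev–Roberts statistics with time-dependent weights and thresholds. To our knowledge, none of this work establishes domination at all thresholds, or determines the size of the possible gains.

To pose the latter question, call $\tau$ an **improvement** of the SRP procedure if
$$\mathbb E_\infty\tau\ge T\quad\text{and}\quad G_\tau(\nu)\triangleq D-C(\tau,\nu)\ge0\ \text{ whenever }\ \mathbb P_\infty(\tau>\nu)>0 .$$
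Our aim is to describe the gains $G_\tau$ that improvements can have.

The answer rests on one observation. A random headstart reduces the ARL by its mean, which for $Q_A$ is $\log T+O(1)$. Yet it shortens the delays no more than a certain smaller deterministic headstart does, and for $Q_A$ that headstart stays bounded. The SRP procedure therefore wastes about $\log T$ units of ARL. We show that this surplus can be spent on faster detection at chosen change-points, with no loss at the others. We also prove a matching lower bound on the delays of all improvements. In particular, the SRP procedure misses the minimax value by $(\log T+O(1))/T$.

Section 2 collects background. Section 3 gives first the results that hold at every threshold, and then the lower bound and its sharpness. Section 4 concludes. Two lemmas are proved in the appendices.

## 2. Preliminaries

Under $\mathbb P_\infty$ the GSR diffusion has generator $\mathscr L\triangleq x^2\partial_x^2+\partial_x$. Its stationary distribution is $H(x)=e^{-1/x}$, with density $h$. This is the law of $1/U$, where $U$ is standard exponential. By time reversal and Dufresne's (1990) identity, under $\mathbb P_\infty$,
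$$R^0_t\overset{d}{=}Y_t\triangleq\int_0^t\Lambda_s\,ds,\qquad Y_t\uparrow Y\sim H. \tag{2.1}$$
We shall use $\mathbb E\sqrt Y=\sqrt\pi$ and $\mathbb E_\infty\sqrt{\Lambda_t}=e^{-t/4}$.

With $\mathrm E_1$ denoting the exponential integral, put
$$g(x)\triangleq e^{1/x}\mathrm E_1(1/x)=\mathbb E\log(1+xU),\qquad F(x)\triangleq\int_0^xg(y)\,dy .$$
The function $g$ is increasing, concave and subadditive, and $g(x)\le\min(x,\sqrt x)$. Also $\int g\,dH=1$, and $g(x)=\log x-\gamma+O(x^{-1}\log x)$ as $x\to\infty$. The function $xg'(x)=1-g(x)/x$ increases from $0$ to $1$. Consequently
$$\theta(x)\triangleq g(x)-\frac{F(x)}x=\frac1x\int_0^xyg'(y)\,dy=1-\frac1x\int_0^x\frac{g(y)}y\,dy=1+O\Big(\frac{\log^2x}{x}\Big). \tag{2.2}$$

We have $\mathscr Lx=1$ and $\mathscr LF=x$, while the post-change generator $\mathscr L+2x\partial_x$ maps $g$ to $1$. Itô's formula gives the classical relations (see Feinberg and Shiryaev 2006)
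$$\mathbb E_\infty\mathcal S_A^r=A-r,\qquad C(\mathcal S_A^\rho,\nu)=\mathbb E_\infty[\delta(R_\nu)\mid\mathcal S_A^\rho>\nu],\qquad\delta(x)\triangleq g(A)-g(x). \tag{2.3}$$

We need the following facts about $Q_A$; see Polunchenko (2017a,b). The SRP false alarm time is exponential. Its mean $T$ is an increasing function of $A$, and $T\to\infty$ as $A\to\infty$. The density $q_A$ satisfies
$$(x^2q_A)'-q_A=-Q_A/T,\qquad q_A(A)=0. \tag{2.4}$$
By Polunchenko (2017b, Lemma 3.1),
$$D=g(A)-1+\frac1T\int_0^Ag(x)Q_A(x)\,\frac{dx}x. \tag{2.5}$$
Finally, Dynkin's formula and quasi-stationarity give
$$T\int\mathscr Lf\,dQ_A=f(A)-\int f\,dQ_A,\qquad f\in C^2[0,A]. \tag{2.6}$$
In particular, the mean of $Q_A$ is $M\triangleq A-T$.

**Lemma 2.1.** *As $T\to\infty$,*
$$M=\log T+O(1),\qquad TD-F(T)=\log T+O(1),\qquad g(T)-D=1+O(T^{-1}\log^2T).$$

*Proof.* For $y\triangleq q_A/h$, equation (2.4) reads $Hy'=-Q_A/T$. So $y$ decreases, and hence $Q_A\ge H$. This gives $1-Q_A(x)\le\min(1,1/x)$, and so $M\le1+\log A$ for $A\ge1$.

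It also gives $y'\le-1/T$. Since $y(A)=0$, we get $y(x)\ge1-x/A$, and
$$M\ge\int_0^Ax(1-x/A)h(x)\,dx=\log A-O(1).$$
The first claim follows.

By (2.2) and (2.5),
$$TD-F(T)=T[g(A)-g(T)]+\int_T^AgQ_A\,\frac{dx}x-\int_0^Tg\,(1-Q_A)\,\frac{dx}x .$$
The three terms are $M+o(1)$, $o(1)$ and $O(1)$. This proves the second claim, and the third follows from (2.2). ∎

We also need the eigenfunctions of $\mathscr L$ on the half-line. For $\kappa\ge0$, with $W$ denoting Whittaker's function, let
$$\varphi_\kappa(x)\triangleq xe^{1/(2x)}W_{1,i\kappa}(1/x),\qquad\psi_\kappa(x)\triangleq e^{1/(2x)}W_{0,i\kappa}(1/x).$$
Standard identities (Slater 1960) give
$$\varphi_\kappa(0)=1,\qquad\mathscr L\varphi_\kappa=-(\tfrac14+\kappa^2)\varphi_\kappa,\qquad\varphi_\kappa'=-(\tfrac14+\kappa^2)\psi_\kappa .$$
Polunchenko and Sokolov (2016) showed that the $\mathbb P_\infty$-density of $R^x_t$ at $y$ is
$$h(y)\left\{1+\frac8\pi\int_0^\infty e^{-(1/4+\kappa^2)t}\varphi_\kappa(x)\varphi_\kappa(y)\frac{\kappa\sinh\pi\kappa}{1+4\kappa^2}\,d\kappa\right\}. \tag{2.7}$$

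Write $\varphi\triangleq\varphi_0$ and $\psi\triangleq\psi_0$. The integral representation of $W_{0,0}$ says that
$$\psi(x)=\mathbb E(1+xV)^{-1/2},\qquad V\sim\mathrm{Gamma}(1/2).$$
So $\varphi$ is smooth on $[0,\infty)$, strictly decreasing and strictly convex. At infinity, $\psi(x)=O(x^{-1/4})$ and $\varphi(x)=O(x^{3/4})$. Since $\varphi h=(H\psi)'$, we have $\int\varphi\,dH=0$. In particular, $\varphi$ has exactly one zero.

## 3. Improvements of the Quasi-Stationary Headstart and Their Limits

We first fix the threshold and construct improvements. We then let the threshold grow and show that they exhaust what is possible.

### 3.1. Exact Comparisons

For a law $\rho$ with bounded support in $[0,\infty)$, let $m(\rho)$ be its mean, and define $r(\rho)$ by
$$\varphi(r(\rho))=\int\varphi\,d\rho. \tag{3.1}$$
In the language of Pratt (1964), this is the certainty equivalent of $\rho$ for the utility $-\varphi$. It does not involve the threshold. By Jensen's inequality, $r(\rho)<m(\rho)$ unless $\rho$ is a point mass.

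**Lemma 3.1.** *The function $-g$ is a convex function of $\varphi$.*

*Proof.* We have $d(-g)/d\varphi=4g'/\psi$, and $\varphi$ decreases. So it suffices to show that $g'/\psi$ decreases.

Since $g'(x)=\mathbb E[U/(1+xU)]$, the Cauchy–Schwarz inequality gives $-g''\ge(g')^2$. Jensen's inequality for the density $ue^{-u}$ gives $g'(x)\ge1/(1+2x)$. Hence $-g''/g'\ge1/(1+2x)$.

On the other hand, $V/(1+xV)$ is increasing and concave in $V$, while $(1+xV)^{-1/2}$ is nonincreasing. Chebyshev's correlation inequality and Jensen's inequality yield
$$-\frac{\psi'(x)}{\psi(x)}\le\frac12\,\mathbb E\frac{V}{1+xV}\le\frac1{4+2x}.$$
Thus $\log(g'/\psi)$ has a negative derivative. ∎

For $\nu=0$, this lemma already compares $\rho$ with $r(\rho)$. For $\nu>0$, absorption at $A$ prevents a direct appeal to convexity, and we use a weaker property. For $c\ge0$ set
$$u_t(x)\triangleq\mathbb E_\infty[\delta(R_t^x)-c;\ \mathcal S_A^x>t],\quad x<A,\qquad u_t(x)\triangleq0,\quad x\ge A. \tag{3.2}$$
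By (2.3), the integral $\int u_t\,d\rho$ has the sign of $C(\mathcal S_A^\rho,t)-c$.

**Lemma 3.2.** *Let $t>0$, $c\ge0$ and $0\le x_1<x_2<x_3<A$.*

*(a) It is impossible that $u_t(x_1)<0<u_t(x_2)$.*

*(b) $u_t(x_2)\le\max\{u_t(x_1),u_t(x_3)\}$.*

*(c) If $\beta\ge0$ and $z\in[0,A)$, the function $u_t-\beta[\varphi-\varphi(z)]$ cannot have the strict signs $(-,+,-)$ at $(x_1,x_2,x_3)$.*

The proof is in Appendix A.

**Theorem 3.1.** *Let $A>0$, and let $\rho$ be any law on $[0,A)$ other than a point mass. Then, for every $\nu\ge0$,*
$$C(\mathcal S_A^{m(\rho)},\nu)<C(\mathcal S_A^{r(\rho)},\nu)\le C(\mathcal S_A^\rho,\nu),$$
*whereas $\mathbb E_\infty\mathcal S_A^{r(\rho)}>\mathbb E_\infty\mathcal S_A^{m(\rho)}=\mathbb E_\infty\mathcal S_A^\rho$.*

*Proof.* The claim about the ARL follows from (2.3). The case $\nu=0$ follows from Lemma 3.1, Jensen's inequality and the strict monotonicity of $g$. Let $\nu>0$ and $r=r(\rho)\in(0,A)$.

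Suppose that $C(\mathcal S_A^\rho,\nu)<c<C(\mathcal S_A^r,\nu)$ for some $c$. Then $u\triangleq u_\nu$ satisfies $u(r)>0>\int u\,d\rho$. For $x\ne r$ put
$$k(x)\triangleq\frac{u(x)}{\varphi(x)-\varphi(r)}.$$
Let $0\le x<r<y<A$. Lemma 3.2(a) gives $k(x)\ge0$. If we had $k(x)<\beta<k(y)$, then $u-\beta[\varphi-\varphi(r)]$ would have signs $(-,+,-)$ at $(x,r,y)$, contrary to Lemma 3.2(c). Hence $k(x)\ge k(y)$.

With $\beta\triangleq\inf_{x<r}k(x)$, we therefore have $u\ge\beta[\varphi-\varphi(r)]$ on all of $[0,A)$. Integrating and using (3.1) gives $\int u\,d\rho\ge0$, a contradiction. This proves the second inequality.

For the first, Lemma 3.2(a) shows that $x\mapsto C(\mathcal S_A^x,\nu)$ is nonincreasing. Suppose it equals a constant $c$ on an interval. Then $u_\nu$ vanishes on that interval. As a solution of $\partial_tu=\mathscr Lu$, the function $u_\nu$ is real-analytic on $(0,A)$, so it vanishes identically. But the killed semigroup has a self-adjoint generator in $L^2([0,A],h)$ and is thus injective. This forces $\delta\equiv c$, which is false. So the delay strictly decreases in the headstart, and $r(\rho)<m(\rho)$ completes the proof. ∎

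No smaller headstart works at all thresholds.

**Theorem 3.2.** *Let $\rho$ have bounded support, and let $0\le r<r(\rho)$. For each sufficiently large $\nu$, the inequality $C(\mathcal S_A^r,\nu)>C(\mathcal S_A^\rho,\nu)$ holds for all sufficiently large $A$.*

*Proof.* By (2.3) and dominated convergence,
$$\lim_{A\to\infty}\big[C(\mathcal S_A^r,\nu)-C(\mathcal S_A^\rho,\nu)\big]=\int\mathbb E_\infty g(R^x_\nu)\,\rho(dx)-\mathbb E_\infty g(R^r_\nu). \tag{3.3}$$

In terms of modified Bessel functions, $W_{0,i\kappa}(z)=\sqrt{z/\pi}\,K_{i\kappa}(z/2)$, and $|K_{i\kappa}|\le K_0$. Thus $|\psi_\kappa|\le\psi$, and
$$|\varphi_\kappa-1|\le(1+4\kappa^2)(1-\varphi).$$
It follows that $\hat g(\kappa)\triangleq\int g\varphi_\kappa\,dH$ is continuous and $O(1+\kappa^2)$. Moreover $\hat g(0)<0$, because $g$ strictly increases while $\varphi$ strictly decreases and has $H$-mean zero.

Integrate $g$ against (2.7) and substitute $\kappa=z/\sqrt\nu$. The bounds above justify Fubini's theorem and dominated convergence, and give
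$$\nu^{3/2}e^{\nu/4}\big[\mathbb E_\infty g(R_\nu^x)-1\big]\to2\sqrt\pi\,\hat g(0)\varphi(x),\qquad\nu\to\infty,$$
boundedly for $x$ in bounded sets. For large $\nu$, the right side of (3.3) therefore has the sign of $\hat g(0)[\varphi(r(\rho))-\varphi(r)]$, which is positive. ∎

Now take $\rho=Q_A$. By Theorem 3.1, the SRP procedure is inadmissible at every threshold: $\mathcal S_A^M$ has the same ARL and a strictly smaller delay at every change-point.

Put $r_A\triangleq r(Q_A)$. Formula (2.6) with $f=\varphi$ gives
$$(1-T/4)\,\varphi(r_A)=\varphi(A).$$
Since $\varphi(A)=O(A^{3/4})$, we have $\varphi(r_A)\to0$ as $A\to\infty$. So $r_A$ stays bounded. The ARL of $\mathcal S_A^{r_A}$ thus exceeds $T$ by
$$M-r_A=\log T+O(1). \tag{3.4}$$

To spend this surplus, give the change-point $s$ a weight $a(s)\ge1$:
$$R^{[a]}_t\triangleq r_A\Lambda_t+\int_0^ta(s)\frac{\Lambda_t}{\Lambda_s}\,ds,\qquad\tau_a\triangleq\inf\{t\ge0:R_t^{[a]}=A\}.$$
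Extra weight makes the procedure stop sooner. However, it also changes the event on which the delay is conditioned, by removing paths with large values of the statistic. The next theorem shows that no delay rises above $D$ as a result.

**Theorem 3.3.** *Let $A>0$, and let $a\ge1$ be continuous with $\int_0^\infty(a(s)-1)\,ds\le M-r_A$. Then $\tau_a$ is an improvement of the SRP procedure.*

*Proof.* Optional stopping gives
$$A=r_A+\mathbb E_\infty\int_0^{\tau_a}a(s)\,ds\le M+\mathbb E_\infty\tau_a,$$
so $\mathbb E_\infty\tau_a\ge T$.

After time $\nu$, the statistic dominates the GSR statistic restarted from $R_\nu^{[a]}$. It therefore suffices to prove
$$I\triangleq\mathbb E_\infty[\delta(R_\nu^{[a]})-D;\ \tau_a>\nu]\le0. \tag{3.5}$$
For $\nu=0$ this is Theorem 3.1.

For $\nu>0$, first replace the measure $(a(s)-1)\,ds$ by atoms of sizes $c_j\ge0$ at times $0<t_1<\dots<t_n<\nu$. Let $R^{(j)}$ be the statistic that includes the first $j$ atoms, and let $I_j$ be the corresponding value of (3.5), with stopping on entry to $[A,\infty)$. Theorem 3.1 gives $I_0\le0$. We show that $I_{j-1}\le0$ implies $I_j\le0$.

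Let
$$\Phi(x)\triangleq\mathbb P_\infty\Big(R^{(j-1)}_{t_j}\le x,\ \sup_{t\le t_j}R_t^{(j-1)}<A\Big).$$
Each $R_t^{(j-1)}$ is a positive mixture of exponentials of linear functionals of the path $X$. Its logarithm is therefore convex in $X$. So the event defining $\Phi(e^y)$ is the section at $y$ of a set that is convex in $(X,y)$.

Wiener measure is log-concave (Borell 1974), so $\log\Phi(e^y)$ is concave in $y$. It is also nondecreasing, and hence $\log\Phi(x)$ is concave in $x$. Consequently
$$\eta(x)\triangleq\Phi(x-c_j)/\Phi(x)$$
is nonnegative and nondecreasing, with the convention $0/0=0$.

Let $u\triangleq u_{\nu-t_j}$, with $c=D$ in (3.2). This function is continuous and vanishes on $[A,\infty)$. The Markov property and integration by parts give
$$I_{j-1}=\int u\,d\Phi=-\int_0^A\Phi\,du,\qquad I_j=\int u(x+c_j)\,d\Phi(x)=-\int_0^A\eta\,\Phi\,du .$$
By Lemma 3.2(b), there is an $x_0\in[0,A]$ such that $-du\ge0$ on $[0,x_0]$ and $-du\le0$ on $[x_0,A]$. Thus $I_j\le\eta(x_0)I_{j-1}\le0$.

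Finally, let the atoms be Riemann approximations to $(a(s)-1)\,ds$. The statistics converge to $R^{[a]}$ uniformly on $[0,\nu]$, path by path. The event $\{\max_{t\le\nu}R_t^{[a]}=A\}$ is null, because the diffusion is nondegenerate at $A$. Bounded convergence yields (3.5). ∎

### 3.2. The Lower Bound and Its Sharpness

We now consider arbitrary procedures. The starting point is the integrated-delay bound of Feinberg and Shiryaev (2006). We keep the remainder in the convexity inequality behind that bound, and distribute it among the change-points by a change of measure. The outcome resembles Kraft's inequality for code lengths. For the pointwise bound we add an atom to the weights, as Moustakides et al. (2011) did at $\nu=0$.

**Theorem 3.4.** *Fix $K>0$. As $T\to\infty$, the following hold uniformly over all improvements $\tau$ of the SRP procedure. The gain $G_\tau$ is defined on all of $[0,KT]$ for large $T$, and*
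$$\int_0^{KT}e^{-\nu/T}\big(e^{G_\tau(\nu)}-1\big)\,d\nu\le(1+o(1))\log T, \tag{3.6}$$
$$\sup_{0\le\nu\le KT}\big[G_\tau(\nu)-\nu/T\big]\le\log\log T-1-\gamma+o(1), \tag{3.7}$$
$$\inf_{\nu}G_\tau(\nu)\le\frac{\log T+O(1)}T. \tag{3.8}$$

*Proof.* Consider any family of improvements indexed by $T$. Replacing $\tau$ by $\tau\wedge n$ can only increase the gains on $[0,n)$. Taking $n>KT$ large enough, we may assume that $\tau$ is bounded and that $T'\triangleq\mathbb E_\infty\tau\ge T-1$. Write $R=R^0$, $G=G_\tau$ and $p(\nu)=\mathbb P_\infty(\tau>\nu)$.

*Step 1: an identity for the total gain.* On $\{\tau>\nu\}$, the likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_\infty$ at time $\tau$ is $\Lambda_\tau/\Lambda_\nu$. Hence, for measurable $f\ge0$,
$$\int_0^\infty\mathbb E_\nu[f(R_\tau);\ \tau>\nu]\,d\nu=\mathbb E_\infty[R_\tau f(R_\tau)]. \tag{3.9}$$
A change of measure and Itô's formula also give $\mathbb E_\infty R_\tau=T'$ and
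$$\int_0^\infty\mathbb E_\nu(\tau-\nu)^+\,d\nu=\mathbb E_\infty\int_0^\tau R_t\,dt=\mathbb E_\infty F(R_\tau), \tag{3.10}$$
$$\mathbb E_\nu[g(R_\tau)\mid\tau>\nu]=\mathbb E_\infty[g(R_\nu)\mid\tau>\nu]+D-G(\nu). \tag{3.11}$$
The stochastic integrals have mean zero, since $\tau$ is bounded and $R$ has all moments on bounded intervals.

Define
$$\Delta(x)\triangleq F(x)-F(T)-g(T)(x-T)\ge0.$$
The left side of (3.10) equals $DT'-\int pG$. By Lemma 2.1,
$$\mathbb E_\infty\Delta(R_\tau)+\int_0^\infty pG\,d\nu+[g(T)-D](T'-T)=TD-F(T)=\log T+O(1).$$
Since $g(T)-D\to1$ and $T'-T\ge-1$, we obtain $T'/T\to1$ and
$$\mathbb E_\infty\Delta(R_\tau)+\int_0^\infty pG\,d\nu\le\log T+O(1). \tag{3.12}$$
As $\int p=T'$, this proves (3.8).

*Step 2: a lower bound on $\Delta$.* For $0<x<T$,
$$\Delta(x)=\int_x^T(1-x/s)\,sg'(s)\,ds.$$
Both $1-x/s$ and $sg'(s)$ increase in $s$, and the average of the latter over $[x,T]$ is at least $\theta(T)$. Chebyshev's inequality gives
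$$\Delta(x)\ge\theta(T)\,[T-x-x\log(T/x)]. \tag{3.13}$$
Let $\Psi(y)\triangleq e^y-1-y$ for $y\ge0$, and $\Psi(y)\triangleq0$ for $y<0$. This function is convex and nondecreasing. Since $g(T)-g(x)\le\log(T/x)$ for $x<T$, we conclude that
$$\Delta(x)\ge\theta(T)\,x\,\Psi\big(g(T)-g(x)\big),\qquad x\ge0. \tag{3.14}$$

*Step 3: the false alarm time is nearly exponential.* Fix $\varepsilon\in(0,1)$, and let $A'=(1-\varepsilon)T$. By (3.12) and (3.13),
$$\mathbb P_\infty(\tau<\mathcal S^0_{A'})\le\mathbb P_\infty(R_\tau<A')\to0.$$
The time $\mathcal S^0_{A'}$ dominates the SRP stopping time with threshold $A'$, which is exponential with mean $(1+o(1))A'$. Letting $\varepsilon\downarrow0$, we get $\liminf p(sT)\ge e^{-s}$ for each $s\ge0$.

Also $\int_0^\infty p(sT)\,ds=T'/T\to1$. By Fatou's lemma, every subsequential limit of these monotone functions equals $e^{-s}$. The limit is continuous, so
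$$\sup_{\nu\ge0}|p(\nu)-e^{-\nu/T}|\to0. \tag{3.15}$$
In particular, $G$ is defined on $[0,KT]$ for large $T$.

*Step 4: the statistic at the change-point.* Let $b=\sqrt T$. For $\nu\ge b$, write
$$R_\nu=R_{\nu-b}\,\Lambda_\nu/\Lambda_{\nu-b}+\tilde R.$$
Under $\mathbb P_\infty$, the pair $(\Lambda_\nu/\Lambda_{\nu-b},\tilde R)$ is independent of the past at time $\nu-b$, and $\tilde R$ has the law of $Y_b$. We use the subadditivity of $g$, the bound $g(x)\le\sqrt x$, and (2.1) to get
$$\mathbb E_\infty[g(R_\nu);\ \tau>\nu]\le\sqrt\pi\,e^{-b/4}+p(\nu-b).$$
For $\nu<b$ the left side is at most $1$. By (3.15), it follows that $\mathbb E_\infty[g(R_\nu)\mid\tau>\nu]\le1+o(1)$ uniformly on $[0,KT]$.

By (3.11) and Lemma 2.1, there are positive numbers $\varepsilon_T\to0$ such that
$$\mathbb E_\nu[g(T)-g(R_\tau)\mid\tau>\nu]\ge G(\nu)-\varepsilon_T,\qquad0\le\nu\le KT. \tag{3.16}$$

*Step 5: proof of (3.6).* Apply (3.14), (3.9), Jensen's inequality and (3.16), in this order. They give
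$$\mathbb E_\infty\Delta(R_\tau)\ge\theta(T)\int_0^{KT}p(\nu)\,\Psi(G(\nu)-\varepsilon_T)\,d\nu.$$
For $y,\varepsilon\ge0$ we have
$$\Psi(y-\varepsilon)+y\ge e^{-\varepsilon}(e^y-1).$$
Indeed, for $y\ge\varepsilon$ this reduces to $e^{-\varepsilon}\ge1-\varepsilon$, and for $y<\varepsilon$ it follows from $e^y-1\le ye^y$. Since $\theta(T)\le1$, inequality (3.12) now yields
$$\theta(T)\,e^{-\varepsilon_T}\int_0^{KT}p(\nu)\big(e^{G(\nu)}-1\big)\,d\nu\le\log T+O(1).$$
Together with (2.2) and (3.15), this is (3.6).

*Step 6: proof of (3.7).* Fix $\nu\le KT$, write $p=p(\nu)$, and let $r=(\log T)/p$. Put
$$R'_t\triangleq R_t+r\,\mathbf 1_{\{\tau>\nu,\ t\ge\nu\}}\,\Lambda_t/\Lambda_\nu.$$
Then $\mathbb E_\infty R'_\tau=T'+rp$. Repeating (3.10), and allowing for the jump at $\nu$, gives
$$DT'+rp\,[D-G(\nu)]\ge\mathbb E_\infty\int_0^\tau R_t'\,dt=\mathbb E_\infty F(R'_\tau)-\mathbb E_\infty[F(R_\nu+r)-F(R_\nu);\ \tau>\nu].$$
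By convexity, the first expectation on the right is at least $F(T)+g(T)(T'-T+rp)$. For the second, note that
$$F(x+r)-F(x)-F(r)=\int_0^r[g(x+s)-g(s)]\,ds\le\int_0^r\log(1+x/s)\,ds\le2\sqrt{xr}.$$
By (2.1), the second expectation is therefore at most $pF(r)+2\sqrt{\pi r}$. Hence
$$rp\,G(\nu)\le TD-F(T)-[g(T)-D](T'-T+rp)+pF(r)+2\sqrt{\pi r}.$$
Divide by $rp=\log T$. Lemma 2.1, (2.2) and (3.15) give, uniformly in $\nu\le KT$,
$$G(\nu)\le\frac{F(r)}r+o(1)=\log\log T+\frac\nu T-1-\gamma+o(1).\qquad∎$$

To show that these bounds are attained, we need to know how much extra weight gains. The following lemma is proved in Appendix B.

**Lemma 3.3.** *Let $a$ be as in Theorem 3.3. Suppose that $\nu\ge b\ge1$ and that $a\ge\alpha\ge1$ on $[\nu-b,\nu+b]$. Then, for large $T$ and with an absolute implied constant,*
$$G_{\tau_a}(\nu)\ge\log\alpha-O\Big(e^{-b/8}+\big(e^{3b}+\nu+\log T\big)\frac{\log T}T\Big).$$

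**Theorem 3.5.** *Let $T\to\infty$.*

*(a) Let $w=w_T\to\infty$ with $\log w=o(\log T)$, and let $f\ge0$ be continuous with compact support in $[0,\infty)$. There are improvements $\tau_T$ such that*
$$\liminf_{T\to\infty}\frac{w}{\log T}\Big(e^{G_{\tau_T}(ws)}-1\Big)\ge f(s)\qquad\text{for all }s>0 \tag{3.17}$$
*if and only if $\int_0^\infty f\le1$. In that case they can be chosen nonrandomized, and so that (3.17) holds uniformly on compact subsets of $(0,\infty)$.*

*(b) The supremum of $G_\tau(0)$ over all improvements is $\log\log T-1-\gamma+o(1)$. The procedure $\mathcal S_A^M$ attains it up to $o(1)$.*

*(c) The SRP delay exceeds the minimax delay by*
$$D-\inf_{\tau:\ \mathbb E_\infty\tau\ge T}\ \sup_\nu C(\tau,\nu)=\frac{\log T+O(1)}{T}.$$

*Proof.* (a) Necessity follows from (3.6), the substitution $\nu=ws$ and Fatou's lemma.

For sufficiency, let
$$a(t)\triangleq1+\frac{M-r_A}{w}\,f(t/w).$$
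By Theorem 3.3, $\tau_a$ is an improvement. Apply Lemma 3.3 with $\nu=ws$ and $b=16\log w=o(w)$, taking for $\alpha$ the minimum of $a$ on $[\nu-b,\nu+b]$. By (3.4) and the uniform continuity of $f$,
$$\alpha=1+\big(f(s)+o(1)\big)\frac{\log T}w .$$
The error term in the lemma is $O(w^{-2})+T^{-1+o(1)}=O(w^{-2})$. Thus
$$e^{G_{\tau_a}(ws)}-1\ge\alpha-1-O(\alpha w^{-2})=\big(f(s)+o(1)\big)\frac{\log T}{w},$$
uniformly for $s$ in compact subsets of $(0,\infty)$.

(b) The upper bound is (3.7). By Theorem 3.1, $\mathcal S_A^M$ is an improvement. By (2.3) and Lemma 2.1, its gain at $\nu=0$ is
$$D-g(A)+g(M)=\log\log T-1-\gamma+o(1).$$

(c) A procedure with ARL at least $T$ and worst-case delay at most $D$ is an improvement. So the upper bound is (3.8).

For the lower bound, let $K_0$ be a constant that bounds $r_A$ for all large $A$, and put $A_1=T+K_0$. Let $T_1$ and $D_1$ be the ARL and the delay of the SRP procedure with threshold $A_1$. The GSR procedure with threshold $A_1$ and headstart $r_{A_1}$ has ARL at least $T$. By Theorem 3.1, all of its delays are at most $D_1$.

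Lemma 2.1 gives $T-T_1=\log T+O(1)$ and
$$D-D_1=\frac{F(T)}T-\frac{F(T_1)}{T_1}+O(1/T)=\int_{T_1}^T\frac{\theta(x)}x\,dx+O(1/T)=\frac{\log T+O(1)}T.\qquad∎$$

As an illustration, fix $d>0$ and $L>0$. Suppose we want an improvement that gains at least $d$ at every change-point in $[\log T,(1+L)\log T]$. Theorem 3.5(a) with $w=\log T$ provides one for all large $T$ if $L(e^d-1)<1$. Inequality (3.6) rules one out for all large $T$ if $L(e^d-1)>1$.

## 4. Concluding Remarks

The quasi-stationary headstart is dominated by its own mean at every threshold. For large thresholds, the same mean measures how far it can be improved. The surplus of about $\log T$ units of ARL can be spent in several ways: on a gain of about $\log\log T$ for an immediate change, on a constant gain over a window of length proportional to $\log T$, or on a gain of about $(\log T)/T$ everywhere. In each case no improvement does asymptotically better. In particular, the rate at which the SRP procedure approaches minimaxity cannot be improved beyond $(\log T)/T$.

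Several questions remain. Theorem 3.2 shows that $r(\rho)$ is optimal across all thresholds, but at one fixed threshold a smaller headstart may suffice. We characterized the attainable profiles only on diverging scales $T^{o(1)}$, and showed that (3.7) is attained only at $\nu=0$. Finally, our comparisons use the continuity of paths, and we make no claim about discrete time.

## Appendix A. Proof of Lemma 3.2

The argument is a probabilistic form of Sturm's principle that the number of sign changes cannot grow; compare Karlin and McGregor (1959) and Angenent (1988).

For $\alpha\in\mathbb R$ and $\beta\ge0$, let
$$v(s,x)\triangleq u_{t-s}(x)-\alpha-\beta e^{s/4}\varphi(x),\qquad(s,x)\in[0,t]\times[0,A].$$
This function is bounded, and it is continuous except possibly at the corner $(t,A)$. We have $\mathbb P_\infty(\mathcal S_A^x=t)=0$. By the Markov property and $\mathscr L\varphi=-\varphi/4$, the process $v(s,R_s^x)$ stopped at $\mathcal S_A^x\wedge t$ is a bounded continuous $\mathbb P_\infty$-martingale.

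The stopped space-time path ends either on the *terminal side* $\{t\}\times[0,A)$ or on the *absorbing side* $[0,t)\times\{A\}$. Order these points by going first along the terminal side with $x$ increasing, and then along the absorbing side with $s$ decreasing.

We claim that any strictly alternating sign pattern of $v(0,\cdot)$ at points $x_1<x_2<\cdots$ also occurs along this ordered boundary.

Start the martingale at $x_i$ and stop it at its first zero. Its mean is nonzero, so with positive probability it has no zero. Choose one such path for each $i$. Along that path $v$ keeps the sign of $v(0,x_i)$, including at the endpoint.

Paths $i$ and $i+1$ carry opposite signs, so they never meet. Path $i$ thus stays strictly below path $i+1$ while both run. If path $i$ is absorbed, path $i+1$ has been absorbed earlier. If both reach time $t$, path $i$ ends lower. In every case the endpoint of path $i$ precedes that of path $i+1$. This proves the claim.

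The boundary values are
$$v(t,x)=\delta(x)-c-\alpha-\beta e^{t/4}\varphi(x),\qquad v(s,A)=-\alpha-\beta e^{s/4}\varphi(A).$$

For (a), take $\alpha=\beta=0$. The values decrease along the terminal side and vanish on the absorbing side. So the pattern $(-,+)$ does not occur.

For (b) and (c), Lemma 3.1 shows that $v(t,\cdot)$ is a convex function of $\varphi$. It is therefore first nonincreasing and then nondecreasing in $x$, where either part may be empty. There are two cases.

*Case 1: $\beta\varphi(A)\ge0$.* The values on the absorbing side are nondecreasing in our order. They are also at least $v(t,A-)$, since $\delta(A)=0$ and $c\ge0$. The whole boundary function is then first nonincreasing and then nondecreasing, which excludes $(-,+,-)$. Taking $\beta=0$ and $\alpha$ arbitrary proves (b). Taking $\alpha=-\beta\varphi(z)$ proves (c) in this case.

*Case 2: $\beta\varphi(A)<0$.* With $\alpha=-\beta\varphi(z)$, we have
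$$v(s,A)\ge\beta[\varphi(z)-\varphi(A)]>0.$$
A pattern $(-,+,-)$ would then lie entirely on the terminal side, which is impossible. This completes (c). ∎

## Appendix B. Proof of Lemma 3.3

Write $\tau=\tau_a$, and let
$$Z\triangleq\int_{\nu-b}^{\nu+b}\frac{\Lambda_{\nu+b}}{\Lambda_s}\,ds.$$
Then $R^{[a]}_{\nu+b}\ge\alpha Z$. Since $a\ge1$, the expected remaining time from a state $x<A$ after the change is at most $\delta(x)\le\log(A/x)$. Therefore
$$\mathbb E_\nu(\tau-\nu)^+\le b+\mathbb E_\nu\log^+\frac A{\alpha Z}\le b+\log\frac A\alpha-\mathbb E_\nu\log Z+\frac{\alpha\,\mathbb E_\nu Z}A. \tag{B.1}$$
We have $\mathbb E_\nu Z\le2be^{2b}$ and $2b(\alpha-1)\le M$. So the last term is $O(e^{3b}T^{-1}\log T)$.

Split the integral defining $Z$ at $\nu$. Under $\mathbb P_\nu$, the variable $Z\Lambda_\nu/\Lambda_{\nu+b}$ has the law of $Y_b+Y_b'$, where the prime denotes an independent copy of the process in (2.1). Also $\mathbb E_\nu\log(\Lambda_{\nu+b}/\Lambda_\nu)=b$. Hence
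$$\mathbb E_\nu\log Z=b+\mathbb E\log(Y_b+Y_b').$$

For independent standard exponentials $U$ and $U'$,
$$\mathbb E\log(Y+Y')=\mathbb E\log(U+U')-2\,\mathbb E\log U=1+\gamma.$$
Replacing $Y+Y'$ by $Y_b+Y_b'$ lowers this expectation by at most $2\,\mathbb E\log(Y/Y_b)$.

Now $Y=Y_b+\Lambda_bY''$, where $Y''\sim H$ is independent of the path up to time $b$. Use $\log(1+y)\le4y^{1/4}$, the bound $Y_b\ge Y_1$, and the Cauchy–Schwarz inequality:
$$\mathbb E\log(Y/Y_b)\le4\,\mathbb E\,Y^{1/4}\,\big(\mathbb E_\infty\Lambda_b^{1/2}\big)^{1/2}\big(\mathbb E\,Y_1^{-1/2}\big)^{1/2}=O(e^{-b/8}).$$
The last factor is finite because $Y_1\ge\exp\int_0^1\log\Lambda_s\,ds$, which is lognormal.

By Lemma 2.1, $D=\log A-1-\gamma+O(T^{-1}\log^2T)$. So (B.1) becomes
$$\mathbb E_\nu(\tau-\nu)^+\le D-\log\alpha+O\Big(e^{-b/8}+\big(e^{3b}+\log T\big)\frac{\log T}T\Big).$$

It remains to account for the conditioning. Doob's inequality for the $\mathbb P_\infty$-submartingale $R^{[a]}$ gives $\mathbb P_\infty(\tau\le\nu)\le(\nu+M)/A$. Theorem 3.3 gives $C(\tau,\nu)\le D$. Thus
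$$C(\tau,\nu)=\mathbb E_\nu(\tau-\nu)^++\mathbb P_\infty(\tau\le\nu)\,C(\tau,\nu)\le\mathbb E_\nu(\tau-\nu)^++\frac{(\nu+M)D}{A},$$
and the lemma follows. ∎
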